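# Limits of Threshold Questions and Fixed Randomizers for CDF Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hu and Kong (2024) estimate a Cumulative Distribution Function (CDF) under $\epsilon$-Local Differential Privacy (LDP) by asking each of $n$ users one randomized comparison. Their question is simple, their randomizer does not depend on $n$, and their $L_2$ error is of order $n^{-1/3}$. We determine how far the error can be reduced while either feature is kept. We treat CDFs on $[0,1]$ with density at most 2, in both the $L_2$ and the uniform norm.

First, no number of adaptive comparisons, each answered with fresh noise, beats the cube root. For $n$ large in terms of $\epsilon$, the minimax $L_2$ error of such protocols is $\{n(e^\epsilon-1)^2\}^{-1/3}$ up to absolute constants, and an urn-based search attains it. Second, we find the minimax error when a user may combine $k$ comparisons, announced before that user speaks. For fixed $\epsilon$ it is of order $(kn)^{-1/3}+n^{-1/2}\log n$ in $L_2$. Third, no randomizer that is shared by all users and independent of $n$ attains $n^{-1/2}\log n$. For nondecreasing $\varphi\ge1$, one comes within a factor $O(\sqrt{\varphi(n)})$ if and only if $\sum_j 1/\{j\varphi(2^j)\}<\infty$.

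## 1. Introduction

Organizations often need the distribution of a sensitive quantity, such as income, from people who would rather not disclose it. Under LDP each person randomizes an answer before releasing it. Accuracy then depends on what is asked, and simple questions are easier to explain and to audit.

Liu et al. (2024) ask only whether the private value lies below a random threshold. They recognize the answers as current status data and apply isotonic regression. With $r=\tanh(\epsilon/2)$, they obtain an $L_2$ error of $\mathcal O_p(r^{-1}n^{-1/3})$ and, for positive densities, a uniform error of $\mathcal O_p(r^{-1}n^{-1/3}\log n)$.

Hierarchical protocols reach $n^{-1/2}\log n$ in $L_2$. However, they use polynomially many thresholds per user and are tuned to $n$. We measure what is lost by avoiding each of these complications.

Suppose the density is at most 2 and $n$ is large in terms of $\epsilon$ and $k$. We show that the minimax errors have orders $(nM)^{-1/3}$ in $L_2$ and $\{\log n/(nM)\}^{1/3}$ in the uniform norm, with absolute constants and $M$ as follows.

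| Access to each user | $M$ |
|---|---|
| One comparison | $\tanh^2(\epsilon/2)$ |
| $k\ge2$ thresholds announced together | $k\sinh^2(\epsilon/2)$ |
| Any number of adaptive comparisons, each with fresh noise | $(e^\epsilon-1)^2$ |

We also allow $k$ to grow with $n$, and we give an exact series test for the rates available to a fixed randomizer.

### 1.1. Related work

The closest result is due to Liu, Chang and Hu (2026). For $\epsilon\le1$ and smooth positive densities, they show that the minimax integrated squared error over all interactive protocols has order $\log^2(n\epsilon^2)/(n\epsilon^2)$. We use their protocol model and their idea that all resolutions share one information budget. They restrict neither the questions nor the dependence on $n$. Hierarchical and wavelet upper bounds appear in Cormode et al. (2019) and Zhao et al. (2025), and finite-domain lower bounds in Edmonds et al. (2020).

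The cube-root rate for one inspection under a fixed design is classical (Groeneboom & Wellner, 1992). For two inspections, see Birgé (1999) and Groeneboom & Ketelaars (2011). Adaptive thresholds with one question per individual are studied by Okoroafor et al. (2023) and, for private quantiles, by Aamand et al. (2025). To our knowledge, the results on repeated private comparisons, the joint dependence on $k$ and $\epsilon$, and the series test are new.

Our lower bounds use Assouad's method (Tsybakov, 2009). The divergence and trace inequalities are of the kind developed by Duchi et al. (2018), Barnes et al. (2020) and Acharya et al. (2023). The series test resembles the Kraft-type conditions of unbounded search (Bentley & Yao, 1976).

### 1.2. Outline

Section 2 defines the protocol classes. Section 3 describes two data collection procedures, and Section 4 states the minimax results. All proofs are in the Appendix.

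### 1.3. Notations

For $0<\epsilon<\infty$, put
$$r=\tanh(\epsilon/2),\qquad s=\sinh^2(\epsilon/2)=\frac{r^2}{1-r^2},\qquad N=nr^2,\qquad \ell=\log N .$$
We assume $N\ge3$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise. Norms and inner products use Lebesgue measure on $[0,1]$. We write $|I|$ for the length of an interval and $F(I)$ for its probability.

## 2. Preliminaries

### 2.1. Local Differential Privacy

A protocol draws a public seed, independent of the data, and then collects a bounded number of public messages. The history determines who speaks next, and a user may speak repeatedly. Each message has a density that depends only on the history and the speaker's value. Grouping these densities by speaker, the transcript $\Pi$ has conditional density
$$\prod_{i=1}^n q_i(\pi,x_i)$$
with respect to a measure that does not depend on the data.

**Definition 2.1.** A protocol is $\epsilon$-LDP if $q_i(\pi,x)\le e^\epsilon q_i(\pi,y)$ for all $i,x,y$ and all possible transcripts $\pi$.

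By post-processing, the same inequality holds for initial segments of the transcript. We do not require the budgets of a user's separate messages to sum to at most $\epsilon$.

### 2.2. Comparisons and interval censoring

**Definition 2.2.** In a *comparison protocol*, each message of user $i$ is drawn from a law $A$ if $X_i\le T$ and from a law $A'$ otherwise. The history determines $T$, $A$ and $A'$.

**Definition 2.3.** In a *$k$-threshold protocol*, the curator announces at most $k$ thresholds just before a user first speaks. They may depend on the history. All messages of that user depend on $X_i$ only through the comparisons with these thresholds.

The first class allows arbitrarily many questions, but each answer is randomized separately. The second is case-$k$ interval censoring followed by arbitrary private reporting. The protocol of Liu et al. (2024) belongs to both, with $k=1$.

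## 3. Methodology

### 3.1. Problem formulation

Let $X_1,\dots,X_n$ be i.i.d. with CDF $F\in\mathcal F$, the class of CDFs on $[0,1]$ with density at most 2. For $p\in\{2,\infty\}$, the risk of a protocol is
$$R_p=\inf_{\widehat F}\sup_{F\in\mathcal F}\mathbb E\|\widehat F-F\|_p ,$$
where $\widehat F$ is a measurable function of $(\Pi,x)$, clipped to $[0,1]$.

Let $R_p^{\rm cmp}$ and $R_p^{(k)}$ be the infima of $R_p$ over $\epsilon$-LDP comparison protocols and $k$-threshold protocols, respectively. Let $R_p(n,Q)$ be the risk when every user independently applies the same $\epsilon$-LDP randomizer $Q$. Any randomly chosen question counts as part of the output of $Q$.

### 3.2. The urn search

For $\epsilon>1$, put $m=\lfloor e^\epsilon\rfloor-1$ and $K=\binom{2m-2}{m-1}$. Divide $(0,1]$ into $K$ equal cells, each open on the left. Label them from left to right, in lexicographic order, by the words with $m-1$ letters $\mathsf L$ and $m-1$ letters $\mathsf R$, as in enumerative coding (Cover, 1973). Fix an integer $D\ge1$.

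**Algorithm 1** Urn search for one user

1. Set $a=b=m$ and start with the empty word.
2. Choose a threshold $T$.
   - If $(a,b)\ne(1,1)$, the cells whose labels extend the current word form an interval. Let $T$ separate those continuing with $\mathsf L$ from those continuing with $\mathsf R$. It is the left endpoint if $a=1$ and the right endpoint if $b=1$.
   - If $(a,b)=(1,1)$, one cell remains. Cut it into $D$ equal parts and draw $T$ uniformly from their right endpoints.
3. The user answers $\mathsf L$ with probability $(a+\mathbf 1_{X\le T})/(a+b+1)$, and $\mathsf R$ otherwise.
4. Append the answer to the word. Decrease $a$ by one after $\mathsf L$, and $b$ by one after $\mathsf R$. Stop if $ab=0$; otherwise return to step 2.

Step 3 is a draw from an urn with $a$ balls marked $\mathsf L$, $b$ balls marked $\mathsf R$, and one ball that requires the truth.

To check privacy, take $x<y$. A question changes the likelihood ratio of $x$ to $y$ only if $x\le T<y$. It then multiplies the ratio by $(a+1)/a$ after $\mathsf L$, and by $b/(b+1)$ after $\mathsf R$. Both products telescope, so the ratio stays in $[1/(m+1),\,m+1]$. Hence Algorithm 1 is an $\epsilon$-LDP comparison protocol.

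### 3.3. Hierarchical reports with few thresholds

We use the unary encoding of Wang et al. (2017). Given disjoint intervals, a user releases independent bits $\Delta_I$, one per interval. The bit equals one with probability $1/2$ if $X\in I$, and with probability $(1-r)/2$ otherwise. Relative to a point outside all the intervals, every likelihood lies in $[1/(1+r),1/(1-r)]$, so this is $\epsilon$-LDP. The variable $Y_I=(2\Delta_I-1+r)/r$ satisfies
$$\mathbb EY_I=F(I),\qquad \mathbb EY_I^2=1/s+2F(I),\qquad |Y_I|\le2/r. \tag{1}$$

For $k\ge2$, we adapt the hierarchy of Cormode et al. (2019). Let $d$ be the largest power of two below $k$, so that $k/2\le d\le k-1$. Split the $2^j$ dyadic cells of level $j$ into $g_j=\max(1,2^j/d)$ equal blocks of consecutive cells. A block has at most $k$ endpoints.

Each user independently receives a level $j\le J$ with probability $\lambda_j$ and a uniformly chosen block at that level. The user reports the unary encoding of the cells in that block. For a cell $I$ of level $j$, set
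$$\widehat p_I=\frac1n\sum_{i=1}^n\frac{g_j}{\lambda_j}\,Y_{i,I}\,\mathbf 1_{\{i\text{ is asked about }I\}}. \tag{2}$$
If $x<1$ is a multiple of $2^{-J}$, then $(0,x]$ is a disjoint union of at most one cell from each level. Let $\widehat F(x)$ be the sum of their estimates, and extend $\widehat F$ as a step function.

## 4. Asymptotic properties

We begin with the limit on what comparisons can achieve.

**Theorem 4.1.** *Unlimited comparisons: Let $M_{\rm cmp}=(e^\epsilon-1)^2$. Whenever $N\ge3$,*
$$R_2^{\rm cmp}\gtrsim (nM_{\rm cmp})^{-1/3},\qquad R_\infty^{\rm cmp}\gtrsim\Big(\frac{\ell}{nM_{\rm cmp}}\Big)^{1/3}.$$
*The reverse inequalities hold, also with absolute constants, if $\epsilon\le1$ or if $n\ge n_0(\epsilon)$.*

For $\epsilon\le1$, one question per user is therefore as good as any conversation, up to a constant. For large $\epsilon$, conversation multiplies the effective sample size by order $e^{2\epsilon}$ as $n\to\infty$, but it never changes the exponent of $n$. The reason is that every informative comparison also helps to distinguish the values 0 and 1. Privacy for this one pair limits the information gathered at all thresholds together.

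Combining comparisons before randomizing avoids this obstruction.

**Theorem 4.2.** *A budget of $k$ thresholds: Put $\tau=\min(k,s)$, $M_1=r^2$, and $M_k=ks$ for $k\ge2$.*

*(i) For all $k\ge1$ and all $n,\epsilon$ with $N\ge3$,*
$$R_2^{(k)}\asymp \frac1{\sqrt n}+\frac{\ell}{\sqrt{n\tau}}+\frac1{(nM_k)^{1/3}},\qquad
R_\infty^{(k)}\asymp \frac1{\sqrt n}+\frac{\ell^{3/2}}{\sqrt{n\tau}}+\Big(\frac{\ell}{nM_k}\Big)^{1/3}.$$
*Non-interactive protocols attain these rates.*

*(ii) If $\epsilon\le1$, the $L_2$ formula remains valid when $\mathcal F$ is replaced by all CDFs on $[0,1]$.*

For fixed $\epsilon$, thresholds and users are interchangeable until $k$ reaches order $\sqrt n/\log^3n$ in $L_2$, or $\sqrt n/\log^{7/2}n$ in the uniform norm. That many thresholds are necessary and sufficient for the hierarchical rates.

With $k=1$, the factors $r^{-1}$ and $\log n$ in the bounds of Liu et al. (2024) can be reduced on $\mathcal F$ to $r^{-2/3}$ and $\ell^{1/3}$, and no further. Part (ii) is attained by running isotonic regression, as they do, in many cells at once.

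Finally, we consider a randomizer chosen before the number of participants is known. The estimator may still depend on $n$. Put $\gamma_2=2$ and $\gamma_\infty=3$. By Theorem 4.2, tuned protocols achieve $R_p^2=O\{(\log n)^{\gamma_p}/n\}$ for fixed $\epsilon$, so we define the efficiency of $Q$ as
$$\operatorname{eff}_p(n,Q)=\frac{(\log n)^{\gamma_p}}{n\,R_p(n,Q)^2}.$$

**Theorem 4.3.** *Fixed randomizers: Fix $\epsilon$ and $p\in\{2,\infty\}$.*

*(i) Every $\epsilon$-LDP randomizer $Q$ satisfies*
$$\lim_{n\to\infty}\operatorname{eff}_p(n,Q)=0,\qquad \sum_{\nu\ge4}\operatorname{eff}_p(2^{2^\nu},Q)<\infty .$$

*(ii) Let $\varphi\ge1$ be nondecreasing. An $\epsilon$-LDP randomizer with $R_p(n,Q)^2=O\{\varphi(n)(\log n)^{\gamma_p}/n\}$ exists if and only if*
$$\sum_{j\ge1}\frac1{j\,\varphi(2^j)}<\infty .$$
*In that case one randomizer serves both norms.*

Thus a factor $\log\log n$ in the squared risk is too small a price for ignoring the sample size, while $(\log\log n)^{1+c}$ suffices for every $c>0$. The theorem does not cover randomizers that vary with a user's index.

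## 5. Conclusions and future works

The cube-root rate is a property of separately randomized comparisons, however they are scheduled. In the $k$-threshold model, escaping it requires $k\to\infty$. With a common randomizer, reaching the hierarchical rate requires knowledge of $n$.

Exact constants remain open in all three theorems. So does the comparison rate when $\epsilon$ is large and $n$ is moderate. The urn search uses doubly exponentially many cells in $\epsilon$, so it proves tightness but is not a practical recommendation.

## Appendix

### Lemmas for the lower bounds

Let $\mathcal F_0$ be the set of densities with values in $[1/2,3/2]$. Fix an $\epsilon$-LDP protocol and $f\in\mathcal F_0$, and let $P_f$ be the law of $\Pi$. Define
$$\rho_i(x)=\frac{q_i(\Pi,x)}{\langle q_i(\Pi,\cdot),f\rangle}.$$
Then $\langle\rho_i,f\rangle=1$ and $\rho_i(x)\le e^\epsilon\rho_i(y)$. Hence $\rho_i\le e^\epsilon$, and the oscillation of $\rho_i$ is at most $e^\epsilon-1$.

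The variable $\rho_i(x)$ is the likelihood ratio, against $P_f$, of the law of $\Pi$ given $X_i=x$. Its analogue $\rho_{i,t}(x)$ for the first $t$ messages is therefore a $P_f$-martingale. It equals one until user $i$ speaks.

For $\tilde f\in\mathcal F_0$, we have $dP_{\tilde f}/dP_f=\prod_i(1+u_i)$ with $u_i=\langle\rho_i,\tilde f-f\rangle$. Here $\mathbb E_fu_i=0$ and $u_i\ge-2/3$. On that range $-\log(1+u)\le-u+u^2$, so
$$\mathrm{KL}(P_f\|P_{\tilde f})\le\sum_i\mathbb E_f\langle\rho_i,\tilde f-f\rangle^2. \tag{3}$$

For $j\ge1$, let $\mathcal D_j$ partition $[1/4,1/2]$ into $4^{j-1}$ intervals of length $4^{-j}$. Write $I_1,\dots,I_4$ for the quarters of $I$. Let $\phi_I$ rise linearly from 0 to 1 on $I_1$, equal 1 on $I_2$, fall linearly to 0 on $I_3$, and vanish elsewhere. The derivatives
$$\phi_I'=4|I|^{-1}(\mathbf 1_{I_1}-\mathbf 1_{I_3})$$
have mean zero and squared norm $8/|I|$. They are orthogonal within and across levels. Put
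$$w_j(f)=\frac1n\sum_{i=1}^n4^{1-j}\sum_{I\in\mathcal D_j}\mathbb E_f\langle\rho_i,\phi_I'\rangle^2 .$$

**Lemma A.1.** *For every $f\in\mathcal F_0$:*

*(a) $\sum_jw_j(f)\le64s$. For a $k$-threshold protocol, $\sum_jw_j(f)\le64\tau$.*

*(b) $w_j(f)\lesssim4^{-j}M$, where $M=M_{\rm cmp}$ for a comparison protocol and $M=M_k$ for a $k$-threshold protocol.*

*Proof.* Fix a user and drop the index $i$. Write $v=\int(\rho-1)^2f$.

(a) Bessel's inequality gives
$$\sum_j4^{1-j}\sum_{I\in\mathcal D_j}\langle\rho,\phi_I'\rangle^2\le32\|\rho-1\|_2^2\le64v .$$
The function $\rho$ has $f$-mean one and takes values in some interval $[c,e^\epsilon c]$. Thus $v\le(1-c)(e^\epsilon c-1)\le s$.

In a $k$-threshold protocol, $\rho$ takes a constant value $\rho_C$ on each of at most $k+1$ nonempty cells $C$. The cells are fixed before the user speaks, so each $\rho_C$ has conditional mean one given the history at that time. Since $F(C)\rho_C\le1$,
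$$\mathbb Ev=\mathbb E\sum_CF(C)\rho_C^2-1\le\mathbb E\sum_C\rho_C-1\le k .$$

(b) The number $\langle\rho,\phi_I'\rangle$ is the average of $\rho(x)-\rho(x+|I|/2)$ over $x\in I_1$. By Jensen's inequality, it suffices to prove
$$V:=\sum_\nu\mathbb E\{\rho(x_\nu)-\rho(y_\nu)\}^2\lesssim M$$
for all deterministic disjoint intervals $[x_\nu,y_\nu)\subset[1/4,1/2]$.

*Comparison protocols.* If our user sends message $t$, let $T_t,A_t,A_t'$ be as in Definition 2.2 and put $h_t=1-\int\sqrt{dA_t\,dA_t'}\ge0$. Otherwise put $h_t=0$.

For $x<y$, the quantity $\mathbb E\sqrt{\rho_t(x)\rho_t(y)}$ is the Hellinger affinity between the laws of the history given $X_i=x$ and given $X_i=y$. By the product form of the likelihood, the other users' values have the same conditional law given the history in both cases. So the two conditional laws of message $t$ coincide unless our user speaks and $x\le T_t<y$, in which case their affinity is $1-h_t$. Telescoping over $t$ gives
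$$\tfrac12\mathbb E\big(\sqrt{\rho(x)}-\sqrt{\rho(y)}\big)^2
=\sum_t\mathbb E\Big[\sqrt{\rho_{t-1}(x)\rho_{t-1}(y)}\;h_t\,\mathbf 1_{x\le T_t<y}\Big]. \tag{4}$$

Privacy bounds the square root on the right by $e^\epsilon\sqrt{\rho_{t-1}(0)\rho_{t-1}(1)}$. Each $T_t$ lies in at most one $[x_\nu,y_\nu)$. Summing (4) over $\nu$, and then applying (4) to the pair $(0,1)$, we obtain
$$\sum_\nu\mathbb E\big(\sqrt{\rho(x_\nu)}-\sqrt{\rho(y_\nu)}\big)^2
\le e^\epsilon\,\mathbb E\big(\sqrt{\rho(0)}-\sqrt{\rho(1)}\big)^2\le2e^\epsilon r^2 .$$
The last step uses $(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)^2/(\alpha+\beta)\le r^2(\alpha+\beta)$ for $e^{-\epsilon}\le\alpha/\beta\le e^\epsilon$. Since $\rho\le e^\epsilon$, it follows that $V\le8e^{2\epsilon}r^2\le8(e^\epsilon-1)^2$.

*$k\ge2$ thresholds.* The sum of squared increments is at most the oscillation of $\rho$ times its total variation. Adjacent cells satisfy $|\rho_C-\rho_{C'}|\le(1-e^{-\epsilon})(\rho_C+\rho_{C'})$. Therefore
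$$V\le(e^\epsilon-1)\cdot2k(1-e^{-\epsilon})=8ks .$$

*One threshold $T$.* The sum vanishes unless $T\in[1/4,1/2]$. In that case it is at most the squared jump of $\rho$, which equals $v/[F(T)\{1-F(T)\}]\le32v$. By (a), $V\le32\min(1,s)\le64r^2$. ∎

**Lemma A.2.** *Let $\mathcal J$ consist of $L$ consecutive levels, the largest being $j_1$. Suppose that $\sum_{j\in\mathcal J}w_j(f)\le W$ for all $f\in\mathcal F_0$.*

*(a) With $\delta=\min\{4^{-j_1-2},\sqrt{L/(8nW)}\}$, we have $R_2\ge\delta\sqrt L/16$ and $R_\infty\ge\delta L/16$.*

*(b) If $\mathcal J=\{j\}$ with $j\ge2$, then $R_\infty\ge\delta/4$ for $\delta=\min\{4^{-j-2},\sqrt{j/(25nW)}\}$.*

*Proof.* For signs $\theta_I$, define
$$F_\theta(x)=x+\delta\sum_{j\in\mathcal J}\sum_{I\in\mathcal D_j}\theta_I\phi_I(x).$$
Its density differs from one by at most $\delta\sum_{j\le j_1}4^{j+1}\le1/3$, so it belongs to $\mathcal F_0$.

Let $\theta^I$ be $\theta$ with the sign at $I$ reversed. Let $\operatorname{Av}$ average over uniform $\theta$, uniform $j\in\mathcal J$ and uniform $I\in\mathcal D_j$. By (3),
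$$\operatorname{Av}\mathrm{KL}(P_\theta\|P_{\theta^I})\le4\delta^2nW/L. \tag{5}$$

(a) The right side of (5) is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is also at most $1/2$.

Suppose that $G_I(\theta,\pi)$ changes by $\pm2\delta$, for every $\pi$, when $\theta_I$ is reversed. Then $|G_I(\theta,\pi)|+|G_I(\theta^I,\pi)|\ge2\delta$. Integrating against $\min(dP_\theta,dP_{\theta^I})$ and averaging gives
$$\operatorname{Av}\mathbb E_\theta|G_I|\ge\delta/2. \tag{6}$$
Let $\eta=F_\theta-\widehat F$. Reversing $\theta_I$ shifts $\eta$ by $\pm2\delta$ on $I_2$ and leaves it unchanged on $I_4$.

For the $L_2$ bound, take $G_I=4|I|^{-1}\langle\eta,\mathbf 1_{I_2}-\mathbf 1_{I_4}\rangle$. The functions $\mathbf 1_{I_2}-\mathbf 1_{I_4}$ are orthogonal, so
$$\|\eta\|_2^2\ge\frac1{32}\sum_{j\in\mathcal J}4^{1-j}\sum_{I\in\mathcal D_j}G_I^2 .$$
Cauchy–Schwarz and (6) give $R_2\ge\sqrt{L/32}\,\delta/2\ge\delta\sqrt L/16$.

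For the uniform bound, let $S(I)$ be the essential supremum of $\eta$ on $I$, and take $G_I=S(I_2)-S(I_4)$. Then
$$S(I)=\max_{\nu\le4}S(I_\nu)\ge\tfrac14\sum_{\nu\le4}S(I_\nu)+\tfrac14|G_I| .$$
Average over $I\in\mathcal D_j$ and sum over $j\in\mathcal J$. The averages of $S$ telescope, leaving
$$2\|\eta\|_\infty\ge\frac14\sum_{j\in\mathcal J}4^{1-j}\sum_{I\in\mathcal D_j}|G_I| .$$
Now (6) gives $R_\infty\ge\delta L/16$.

(b) Suppose an estimator has uniform risk at most $\delta/4$. Let $\widehat\theta_I$ be the sign of $\int_{I_2}\{\widehat F(x)-x\}\,dx$. By Markov's inequality, $P_\theta(\widehat\theta=\theta)\ge3/4$.

For fixed $\theta$, the events $\{\widehat\theta=\theta^I\}$ are disjoint. Hence $\operatorname{Av}P_{\theta^I}(\widehat\theta=\theta)\le4^{1-j}$. Data processing gives $\mathrm{KL}(P\|P')\ge P(E)\log\{1/P'(E)\}-\log2$ for any event $E$. With Jensen's inequality,
$$\operatorname{Av}\mathrm{KL}(P_\theta\|P_{\theta^I})\ge\tfrac34(j-1)\log4-\log2\ge j/6 .$$
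This contradicts (5), whose right side is at most $4j/25$. ∎

**Lemma A.3.** *If $M\ge r^2$ and $w_j(f)\lesssim4^{-j}M$ for all $j$ and $f\in\mathcal F_0$, then $R_2\gtrsim(nM)^{-1/3}$ and $R_\infty\gtrsim\{\ell/(nM)\}^{1/3}$.*

*Proof.* For $R_2$, apply Lemma A.2(a) to a single level, the smallest $j\ge1$ with $4^j\ge(nM)^{1/3}$.

For $R_\infty$, apply Lemma A.2(b) to the smallest $j\ge2$ with $4^j\ge(nM/\ell)^{1/3}$. Since $nM/\ell\ge\sqrt N$, we have $j\gtrsim\ell$.

In each case, both terms defining $\delta$ are at least a constant times the claimed bound. ∎

### Proof of Theorem 4.1

The lower bounds follow from Lemmas A.1(b) and A.3.

The upper bounds use the maximal form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). Consider $H$ sample means, each of $n$ i.i.d. variables with second moment at most $\sigma^2$ and magnitude at most $\kappa$. Their expected largest deviation is at most a constant times
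$$\sigma\sqrt{\log(2H)/n}+\kappa\log(2H)/n. \tag{7}$$

Suppose that, at every point $t$ of a regular grid of mesh $h\le1/2$, each user supplies a variable with mean $F(t)$, second moment $\lesssim1/(Mh)$ and magnitude $\lesssim1/(rh)$. Since $F$ is 2-Lipschitz, the resulting step estimator has expected $L_2$ and uniform errors at most constants times
$$h+\frac1{\sqrt{nMh}}\qquad\text{and}\qquad h+\sqrt{\frac{\log(1/h)}{nMh}}+\frac{\log(1/h)}{nrh}. \tag{8}$$

**One comparison.** Draw $T$ uniformly from the grid and encode the single interval $[0,T]$. By (1), the variable $h^{-1}Y_{[0,T]}\mathbf 1_{T=t}$ meets these conditions with $M=r^2$. Choose $h\asymp N^{-1/3}$ for the $L_2$ error and $h\asymp(\ell/N)^{1/3}$ for the uniform error. Then (8) is $\lesssim h$, for every $\epsilon$. This settles the case $\epsilon\le1$, where $r^2\asymp M_{\rm cmp}$.

**The urn search.** Let $\epsilon>1$. For a cell with label $z$, let $q_z(x)$ be the probability that a user holding $x$ gives $z$ as the first $2m-2$ answers. If $x$ lies in that cell, all these answers are true, so $q_z(x)$ equals
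$$q^*=\frac{\{(m+1)!/2\}^2}{(2m+1)!/6}.$$
Consequently
$$Kq^*=\frac{3m(m+1)^2}{4(4m^2-1)}\ge\frac{3(m+1)}{16}. \tag{9}$$

Now let $x$ lie in the cell or to its left. Every answer $\mathsf L$ is true for $x$. The thresholds at the answers $\mathsf R$ are nondecreasing, so exactly the first $\nu$ of those answers are true, for some $0\le\nu\le m-1$. Hence
$$q_z(x)=q^*\prod_{b=2}^{m-\nu}\frac b{b+1}=\frac{2q^*}{m-\nu+1}\le\frac{2q^*(\nu+1)}{m+1}.$$
Such an $x$ lies in the interval remaining after the $\nu$th answer $\mathsf R$, which we take to be $[0,1]$ if $\nu=0$. That interval contains at most $\binom{2m-2-\nu}{m-1}\le2^{-\nu}K$ cells. Points to the right of the cell are handled symmetrically. Therefore
$$\int_0^1q_z(x)\,dx\le\frac{4q^*}{m+1}\sum_{\nu\ge0}(\nu+1)2^{-\nu}=\frac{16q^*}{m+1}. \tag{10}$$

At the state $(1,1)$, set $Y=2$ after the answer $\mathsf L$ and $Y=-1$ after $\mathsf R$. Its conditional mean is $\mathbf 1_{X\le T}$. The possible final thresholds form a grid of mesh $h=1/(KD)$. For a grid point $t$ in cell $z$, define
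$$\xi(t)=\frac D{q^*}\,Y\,\mathbf 1_{\{\text{the search reaches }z,\ T=t\}} .$$
By (9), (10) and the density bound,
$$\mathbb E\xi(t)^2\le\frac{128D}{q^*(m+1)}\lesssim\frac1{h(m+1)^2}\le\frac1{hM_{\rm cmp}},\qquad|\xi(t)|\lesssim\frac1h .$$

The mean of $\xi(t)$ is $F(t)-c_z$, where $c_z=\int_0^t(1-q_z/q^*)\,dF$. The integrand vanishes in cell $z$. To the left of the cell it is a nonincreasing step function, bounded by one, with jumps only at cell endpoints. So $c_z$ is a known combination of the values of $F$ at cell endpoints, with nonnegative weights summing to at most one.

Let half of the users estimate those finitely many values by single comparisons. The expected maximum error is $O_\epsilon(n^{-1/2})$. Let the other half run Algorithm 1, and add the estimate of $c_z$ to the average of their $\xi(t)$. Then (8) holds with $M=M_{\rm cmp}$ and an extra term $O_\epsilon(n^{-1/2})$.

For $n\ge n_0(\epsilon)$, we can choose $D$ so that $h\asymp(nM)^{-1/3}$ or $h\asymp\{\ell/(nM)\}^{1/3}$. After enlarging $n_0(\epsilon)$, we have $\log(1/h)\lesssim\ell$, and both the extra term and the last term of (8) are at most $h$. The error is then $\lesssim h$. ∎

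### Proof of Theorem 4.2

Write $M=M_k$, and let $\psi$ be the claimed rate in the norm under consideration.

**Lower bounds.** The term $n^{-1/2}$ is the usual two-point bound, valid even without privacy. Lemmas A.1(b) and A.3 give the third term.

For the second term, use Lemma A.2(a) with $W=64\tau$ and levels $1,\dots,L$, where $L=\lceil\ell/(4\log4)\rceil$. Since $n\tau\ge N$,
$$4^{-L-2}\gtrsim N^{-1/4}\ge\sqrt{\ell/(n\tau)} .$$
Hence $\delta\gtrsim\sqrt{\ell/(n\tau)}$, and $L\asymp\ell$ gives the second term in both norms.

**Upper bounds in (i).** The case $k=1$ was proved above. For $k\ge2$, use Section 3.3 with the smallest $J\ge1$ such that $2^{-J}\le\psi$, and with
$$\lambda_j\propto J^{-1}+j^{-2}+(J+1-j)^{-2}.$$
The normalizing sum is at most an absolute constant. Considering $s\le1$ and $s>1$ separately shows that $(2N)^{-1/2}\le\psi\lesssim1$. Thus $2^J\lesssim1/\psi$ and $J\lesssim\ell$. The discretization error is at most $2\psi$.

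By (1) and $g_j\le1+2^{j+1}/k$, a summand of (2) has second moment at most
$$\sigma_j^2:=\frac{g_j}{\lambda_j}\Big(\frac1s+2^{2-j}\Big)\lesssim\frac1{\lambda_j}\Big(\frac1\tau+2^{-j}+\frac{2^j}M\Big).$$
Each user contributes to only one level. So at a grid point, $\widehat F$ is unbiased with variance at most
$$\frac1n\sum_j\sigma_j^2\lesssim\frac{J^2}{n\tau}+\frac1n+\frac{2^J}{nM}\lesssim\psi^2 .$$
This proves the $L_2$ bound.

For the uniform bound, first consider the levels with $2^j\le\tau$. There $r\gtrsim1$, $g_j\le2$ and $M\ge4^j$. So $\sigma_j^2\lesssim j^22^{-j}$, and the summands have magnitude $\lesssim j^2$. Applying (7) to each such level separately bounds their total contribution by a constant times
$$\sum_{j\le J}\Big(\sqrt{j^32^{-j}/n}+j^3/n\Big)\lesssim n^{-1/2}.$$

Treat the remaining levels together. At each grid point, a user's contribution from them has second moment $\lesssim J^2/\tau+2^J/M$ and magnitude $\lesssim J(1+2^J/k)/r$. By (7), their expected maximum error is at most a constant times
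$$\sqrt{\frac{J^3}{n\tau}}+\sqrt{\frac{J2^J}{nM}}+\frac{J^2}{nr}+\frac{J^22^J}{nrk}.$$
The first two terms are $\lesssim\psi$. The third is $J^2/\sqrt{nN}\lesssim n^{-1/2}$. Since $\tau\le k\min(1,s)\le2kr$, the fourth is $\lesssim\ell^2/(n\tau\psi)\lesssim\psi$.

**Upper bound in (ii).** We use the following bound of Zhang (2002, Section 2). Suppose a nondecreasing sequence of length $D$ and range at most $B$ is observed with independent, centered errors of variance at most $\sigma^2$. Then isotonic least squares has average mean squared error
$$\lesssim(\sigma^2B/D)^{2/3}+\sigma^2\log(eD)/D .$$

Let $d=2^J$ be the largest power of two with $2d\le\max\{2,\min(k,N)\}$, and let $D=\lfloor N\rfloor$. As $\epsilon\le1$, we have $D\le n/4$. Divide $[0,1]$ into $d$ equal cells, the first of which contains 0.

Half of the users report on levels $1,\dots,J$ with $\lambda_j=1/J$ and $g_j=1$; this step is omitted if $J=0$. By (1), the mass to the left of each cell is estimated with mean squared error $\lesssim\ell^2/N$, for any $F$.

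Divide the other users evenly among the offsets $u=1,\dots,D$. A user with offset $u$ encodes the $d$ intervals formed by the initial fraction $u/D$ of each cell. This takes at most $2d-1\le k$ thresholds.

In each cell $C$, the group averages are independent and have variance $\lesssim1$. Their means form a nondecreasing sequence with range at most $F(C)$. Apply isotonic regression in every cell and add the estimated mass to its left.

By concavity, the average of $F(C)^{2/3}$ over the cells is at most $d^{-2/3}$. Step interpolation adds integrated squared error $\lesssim1/(dD)$. Since $d\asymp\min(k,N)$,
$$\mathbb E\|\widehat F-F\|_2^2\lesssim\ell^2/N+(dD)^{-2/3}\lesssim\ell^2/N+(kN)^{-2/3}\asymp\psi^2 .$$
The lower bound is inherited from (i). ∎

### Proof of Theorem 4.3

**(i)** Let $q(z,x)$ be the density of $Q$ with respect to a measure $\mu$. Then
$$w_j(f)=4^{1-j}\sum_{I\in\mathcal D_j}\int\frac{\langle q(z,\cdot),\phi_I'\rangle^2}{\langle q(z,\cdot),f\rangle}\,\mu(dz)\le2w_j(1),$$
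where $1$ denotes the uniform density. The numbers $w_j(1)$ do not depend on $n$, and they are summable by Lemma A.1(a).

For $n\ge2^{16}$, put $L=\lfloor(\log_2n)/16\rfloor$ and $W_L=2\sum_{L<j\le2L}w_j(1)$. Apply Lemma A.2(a) to the levels $L+1,\dots,2L$. Its amplitude satisfies $\delta^{-2}\le256\sqrt n+8nW_L/L$. For both norms, therefore,
$$\operatorname{eff}_p(n,Q)\lesssim\frac L{n\delta^2}\lesssim\frac{\log n}{\sqrt n}+W_L .$$
The right side tends to zero. For $n=2^{2^\nu}$ we have $L=2^{\nu-4}$, so the windows $(L,2L]$ are disjoint and the right side is summable in $\nu$.

**(ii)** If the stated rate is attained, then $1/\varphi(n)=O\{\operatorname{eff}_p(n,Q)\}$. Part (i) gives $\sum_\nu1/\varphi(2^{2^\nu})<\infty$. By Cauchy condensation, this is equivalent to the stated condition.

Conversely, suppose the series converges. Let $Q$ draw a level $j\ge1$ with probability $\lambda_j\propto1/\{j\varphi(2^j)\}$. It releases $j$ and the unary encoding of all $2^j$ cells. Constants below may depend on $\epsilon$ and $\varphi$.

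Given $n\ge2$ reports, use the estimator of Section 3.3 with $g_j=1$ on the levels up to $J=\lceil\frac12\log_2n\rceil$. As $2^J\le n$, we have $1/\lambda_j\lesssim J\varphi(n)$ on these levels. At a grid point, each user's contribution thus has second moment $\lesssim J^2\varphi(n)$ and magnitude $\lesssim J\varphi(n)$. The discretization error is at most $2/\sqrt n$.

It follows that $R_2(n,Q)^2\lesssim J^2\varphi(n)/n$. By (7),
$$R_\infty(n,Q)\lesssim\sqrt{J^3\varphi(n)/n}+J^2\varphi(n)/n .$$
If the first term is at most one, it dominates the second. Otherwise the required bound follows from $R_\infty\le1$. ∎
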